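# Optimal Rates for Sequence Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well one can predict a noiseless, marginally stable linear dynamical system of arbitrary hidden dimension whose eigenvalues have argument at most $\beta=\pi-\delta$. Marsden and Hazan proved cumulative error $\tilde O(T^{11/13})$ for $\beta=O(1/\log^2T)$, and later cumulative squared error $O(\delta^{-4}\log^2T)$ for bounded outputs. We show that a preconditioner adapted to the inputs has cumulative error $O(1)$ for $\beta=O(1/\log T)$, and $\tilde O(T^{\beta/2\pi})$ for every fixed $\beta<\pi$. With two or more inputs, this threshold and this exponent are optimal. For outputs bounded up to time $T$, a second algorithm has error $O(\delta^{-2}\log (T/\delta))$, and the growth in $T$ is optimal. If the outputs stay bounded for all time, its error does not depend on $T$. Finally, we prove that the factor $\delta^{-2}$ is necessary, which closes the gap between $\delta^{-1}$ and $\delta^{-4}$ left open by Marsden and Hazan.

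## 1 Introduction

A sequence with long memory can become much easier to predict once it is passed through a fixed filter. Marsden and Hazan [1] made this precise for the linear dynamical system (LDS)

$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t .$$

They observed that filtering the outputs applies a polynomial to $A$. A polynomial that is small on the spectrum therefore erases the distant past, whatever the hidden dimension. Their guarantee and its sharpening in [2] both grow with the horizon, and neither comes with a matching lower bound. This leads to the following question.

> *How much prediction error is unavoidable, and when must it grow with the horizon?*

We work in the setting of [1]. The inputs $u_t\in\mathbb C^m$ are arbitrary subject to $\|u_t\|\le1$, and all sequences vanish for $t\le0$. The matrix $A$ is diagonalized by some $P$, and its spectrum lies in

$$\mathbb C_\beta=\{z:|z|\le1,\ |\arg z|\le\beta\},\qquad 0<\beta<\pi,\qquad \delta=\pi-\beta .$$

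The learner predicts $\hat y_t$ from $u_{1:t}$ and $y_{1:t-1}$. For $T\ge3$ we write

$$\mathrm{Err}_T=\sum_{t=1}^T\|\hat y_t-y_t\|,\qquad \Gamma=\|P\|\,\|P^{-1}\|\,\|C\|\,\|B\|_F .$$

The true system has zero loss, so $\mathrm{Err}_T$ is also the regret. Vector norms are Euclidean, and $\lesssim$ hides only absolute constants.

### 1.1 Our results

Our main result, Theorem 1, needs no bound on the outputs. It replaces the $\tilde O(T^{11/13})$ of [1] by a constant, under a weaker condition on the spectrum. It also gives error $\tilde O(T^{\beta/2\pi})=o(\sqrt T)$ on every fixed sector.

Theorem 2 treats bounded outputs. It improves the bound of [2] to roughly its square root, and removes $T$ altogether when the outputs remain bounded forever. Theorem 3 supplies the lower bounds.

| Setting | Earlier bound | Upper bound here | Lower bound here |
|---|---|---|---|
| $\beta=O(1/\log T)$ | $\tilde O(T^{11/13})$ for $\beta=O(1/\log^2T)$ [1] | $O(1)$ | $\Omega(1)$ |
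| Fixed $\beta<\pi$ | – | $\tilde O(T^{\beta/2\pi})$ | $\tilde\Omega(T^{\beta/2\pi})$ |
| Outputs bounded up to $T$ | $O(\delta^{-4}\log^2T)$ [2] | $O(\delta^{-2}\log T)$ | $\Omega(\delta^{-2}+\log T)$ |
| Outputs bounded forever | $O(\delta^{-4}\log^2T)$ [2] | $O(\delta^{-2}\log\frac1\delta)$ | $\Omega(\delta^{-2})$ |

*Table 1. Cumulative error for fixed $m\ge2$. The first two rows take $\Gamma\le1$. The last two take $\delta\le1/2$, $\|y_t\|\le1$, $\Gamma\le2m/\delta$ and $T\ge m\delta^{-2}$, and also hold for squared error. The bound of [2] concerns squared error with scalar inputs and outputs. For that case, see also Proposition 4.*

### 1.2 Intuition for the new rates

Encode the input history as the vector polynomial $q_t(z)=\sum_{j\ge0}u_{t-j}z^j$. For any vector polynomial $q=\sum_j v_jz^j$, define

$$\mathcal S(q)=\sum_jCA^jBv_j,\qquad \|q\|_\beta=\max_{z\in\mathbb C_\beta}\|q(z)\| .$$

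If $\lambda_i$ are the eigenvalues of $A$ and $b_i$ the rows of $P^{-1}B$, then $\mathcal S(q)=CP\,(b_iq(\lambda_i))_i$. Hence

$$y_t=\mathcal S(q_t),\qquad \|\mathcal S(q)\|\le\Gamma\|q\|_\beta. \tag{1}$$

Let $[f]$ denote the polynomial part of the Laurent series of $f$ at infinity. A filter $g(z)=1+\sum_{i\ge1}c_iz^{-i}$ acts by

$$[gq_t]=q_t+\sum_{i=1}^{t-1}c_iq_{t-i}. \tag{2}$$

So preconditioning amounts to making $[gq_t]$ small on the sector. Three observations drive the results.

1. **The filter may depend on the inputs.** A suitable $g$ flattens $q_t$ to its geometric mean along a contour around the sector. About a $\beta/\pi$ fraction of our contour lies on the unit circle, where $q_t$ has root mean square at most $\sqrt T$. This produces $(\sqrt T)^{\beta/\pi}$.
2. **Monic filtering preserves volume.** The filter coefficients are exponentially large, but they act on recent inputs through a matrix of determinant one. As a result, at most $2mn$ rounds are hard to predict at degree $n$, however long the sequence is.
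3. **Bounded outputs control the visible part of the state.** This holds even if the state itself grows linearly, and it removes $T$ from the approximation error.

### 1.3 Related work

The closest papers are [1] and [2]. The preconditioning identity behind (2) comes from [1]. The use of Faber polynomials and of a second-order learner comes from [2], which also asks for the correct power of $\delta$. Three other lines of work are relevant.

1. *Spectral filtering* [3] gives dimension-free regret for symmetric systems. Ran-Milo, Assos and Hazan [4] combine it with autoregression, assuming outputs bounded for all time. Their cumulative squared error is $O(k^2\log^3k\,\log^3T)$, where $k$ counts the difficult modes. They allow unstable and non-diagonalizable systems, which we do not. For our systems, $k$ can equal the hidden dimension.
2. *Classical prediction theory* relates prediction error to geometric means and outer functions, following Szegő and Widom [5]. For stationary sequences with a spectral gap, the error is governed by the capacity of the spectrum [6, 7]. The Gaussian process in Theorem 3(c) rests on this idea.
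3. *Selective regression* updates only on uncertain rounds, often at several accuracy levels. It appears in linear bandits [8] and gives horizon-free bounds under misspecification [9]. Algorithm 2 borrows this design.

The proofs also adapt Kolmogorov's inequality for conjugate functions, a Carleman–Levinson subharmonicity argument, Maurey's sampling method, and Clark's measures for Blaschke products.

## 2 Main Results

We give two algorithms and then the lower bounds.

### 2.1 Preconditioning Adapted to the Inputs

The first algorithm chooses new coefficients in every round. It needs to know only $\beta$.

**Algorithm 1 (Adaptive preconditioning).** For $t=1,2,\dots$:

1. Receive $u_t$ and set $q_t=zq_{t-1}+u_t$.
2. Find $c_1,\dots,c_{t-1}$ that attain, within a factor of two,
$$e_t=\min_c\Big\|q_t+\sum_{i=1}^{t-1}c_iq_{t-i}\Big\|_\beta .$$
3. Predict $\hat y_t=-\sum_{i=1}^{t-1}c_iy_{t-i}$ and observe $y_t$.

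Step 2 is a convex program in $t-1$ complex variables.

**Theorem 1.** *For every input sequence and every system as in Section 1, Algorithm 1 satisfies*

$$\mathrm{Err}_T\lesssim\Gamma\,m^{3/2}\,\delta^{-4}\,(1+\beta\log T)^3\;T^{\beta/2\pi}.$$

*In particular, if $\beta\le1/\log T$, then $\mathrm{Err}_T\lesssim\Gamma m^{3/2}$.*

The proof is in Appendix A. In the normalization of [1], the average $\ell_1$ error falls from $\tilde O(T^{-2/13})$ to $O(\Gamma m^{3/2}\sqrt{d_{\rm out}}/T)$. Unlike the bound stated in [1], ours depends on the input dimension. Every horizon-free bound must: take $A=0$, let $B$ be a row of random signs divided by $\sqrt m$, and probe one input coordinate at a time.

### 2.2 Preconditioning with Selective Regression

For bounded outputs, fixed coefficients suffice. They come from a lens that contains the sector. For $0<\eta\le\min(\beta,\pi/2)$, let

$$\xi(z)=e^{-i\beta}\,\frac{z-e^{i\beta}}{z-e^{-i\beta}},\qquad L=\{z:\eta\le\arg\xi(z)\le\pi\}\cup\{e^{\pm i\beta}\}. \tag{3}$$

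Let $\Omega$ be the complement of $L$ in the Riemann sphere. Let $\Phi$ map $\Omega$ conformally onto $\{|w|>1\}$, with $\Phi(z)\sim z/\rho$ at infinity and $\rho>0$. Thus $\rho$ is the capacity of $L$. Appendix D gives $\Phi$ and $\rho$ in closed form. The monic Faber polynomials of $L$ are

$$p_n=[(\rho\Phi)^n]=\sum_{i=0}^nc_{n,i}z^{n-i}.$$

For each degree $n\ge1$, define a target and a feature vector:

$$\tilde y^{\,n}_t=\sum_{i=0}^nc_{n,i}y_{t-i},\qquad w^n_t=\frac1{\sqrt n}\Big(\sum_{i=0}^{n-1-j}c_{n,i}u_{t-j-i}\Big)_{j=0}^{n-1}\in\mathbb C^{mn}.$$

**Algorithm 2 (Faber preconditioning with selective regression).** The parameters are $\beta$, an output bound $Y$ and a maximal degree $N$. Use $\eta=\min(\beta,\pi/2)$. Set $V_n=\rho^{2n}I$ and $S_n=\emptyset$ for $1\le n\le N$. For $t=1,2,\dots$:

1. Receive $u_t$. Call $t$ *novel at degree $n$* if $(w_t^n)^*V_n^{-1}w_t^n>3\rho^{-n}$.
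2. Let $n$ be the largest degree at which $t$ is not novel. Predict the projection of
$$-\sum_{i=1}^nc_{n,i}y_{t-i}+\sum_{s\in S_n}\big((w_s^n)^*V_n^{-1}w_t^n\big)\,\tilde y_s^{\,n}$$
onto the ball of radius $Y$. If there is no such $n$, predict $0$.
3. Observe $y_t$. For each degree $n$ at which $t$ is novel, add $t$ to $S_n$ and add $w_t^n(w_t^n)^*$ to $V_n$.

**Theorem 2.** *Let $\Lambda=4\pi m(1+\Gamma/Y)/\delta$, and let $N$ be at least a sufficiently large absolute constant times $\delta^{-2}\log(T\Lambda)$. Algorithm 2 satisfies the following.*

*(a) If $\|y_t\|\le Y$ for $t\le T$, then $\mathrm{Err}_T\lesssim Ym\,\delta^{-2}\log(T\Lambda)$.*

*(b) If $\|u_t\|\le1$ and $\|y_t\|\le Y$ for all $t\ge1$, then $\mathrm{Err}_T\lesssim Ym\,\delta^{-2}\log\Lambda$.*

*In both cases the cumulative squared error is at most $2Y\,\mathrm{Err}_T$.*

The proof is in Appendix B. Each round takes $\mathrm{poly}(m,d_{\rm out},N)$ arithmetic operations, which is polylogarithmic in $T$ for the smallest allowed $N$.

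### 2.3 Lower Bounds

**Theorem 3.** *Fix any prediction algorithm, possibly randomized. In each case below there are an input sequence and a system with scalar output, with $A$ normal and its spectrum in $\mathbb C_\beta$, that have the stated properties.*

*(a) If $m\ge2$, then $\Gamma\le1$ and $\mathbb E\,\mathrm{Err}_T\gtrsim(T/\log^3T)^{\beta/2\pi}$.*

*(b) If $m\ge2$ and $\beta\log T$ exceeds an absolute constant, then $\Gamma\le1$, $|y_t|\le1$ for $t\le T$, and $\mathbb E\,\mathrm{Err}_T\gtrsim\beta\log T$.*

*(c) If $m\ge1$, $\delta\le1$ and $T\ge m\delta^{-2}$, then the system and inputs are real, $\Gamma\le2m/\delta$, $|y_t|\le1$ for all $t\ge1$, and $\mathbb E\,\mathrm{Err}_T\gtrsim m\delta^{-2}$.*

*Parts (b) and (c) also hold for cumulative squared error.*

The proof is in Appendix C. By (a) and Theorem 1, for fixed $m\ge2$ and $\Gamma\le1$, the minimax error stays bounded exactly when $\beta=O(1/\log T)$. Parts (a) and (b) do need a second input, as the next statement shows.

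**Proposition 4.** *If $m=1$, Algorithm 1 has $\mathrm{Err}_T\lesssim\Gamma\delta^{-6}$. If also $\|y_t\|\le Y$ for $t\le T$, projecting its predictions onto the ball of radius $Y$ gives $\mathrm{Err}_T\lesssim Y\delta^{-2}\log\Lambda$.*

Consider now the scalar setting of [2] with $Y=1$, and let the bound on $\Gamma$ lie between $2/\delta$ and $\mathrm{poly}(1/\delta)$. Proposition 4 and Theorem 3(c) show that the minimax cumulative squared error is $\delta^{-2}$, up to a factor $O(\log(2/\delta))$, for all $\delta\le1$ and $T\ge\delta^{-2}$.

## 3 Proof Overview

Let $\mathcal P_n\cong\mathbb C^{mn}$ be the space of vector polynomials of degree less than $n$, with the Euclidean norm $\|\cdot\|_2$ on coefficients. Both upper bounds split the input history into a recent part and a distant part:

$$q_t=h_t+z^nq_{t-n},\qquad h_t\in\mathcal P_n,\qquad\|h_t\|_2\le\sqrt n. \tag{4}$$

Put $G=\rho\Phi/z$, so that $G(\infty)=1$. The filter $G^n$ shrinks the distant part. On the recent part it acts by the linear map

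$$\mathcal T_n:\mathcal P_n\to\mathcal P_n,\qquad\mathcal T_nv=[G^nv].$$

We show that for every $n$, all but $2mn$ rounds have error at most some $\epsilon_n$ that decays geometrically. Sort the errors in decreasing order and group them in blocks of $2m$. This gives, for every $N$,

$$\text{sum of the errors}\le2m\sum_{n=0}^{N-1}\epsilon_n+T\epsilon_N. \tag{5}$$

**Adaptive preconditioning (Theorem 1).** We multiply $G^n$ by a second filter tailored to $q_{t-n}$. The distant part then costs its geometric mean rather than its maximum.

**Selective regression (Theorem 2).** The distant part is $Cp_n(A)x_{t-n}$. We write it as a contour integral and bound the integrand using only the sizes of the inputs, the outputs and the transfer function.

**Lower bounds (Theorem 3).** For (a) and (b), the input excites only zeros of the transfer function, so the state builds up while the output stays exactly zero. For (c), we condition a band-limited Gaussian sequence to be bounded.

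### 3.1 Replacing the Sector by a Lens

The following three lemmas are proved in Appendix D. Let $\omega$ be the harmonic measure of $\Omega$ at infinity, so $d\omega=|\Phi'|\,|dz|/2\pi$ on $\partial L$. The first lemma describes the role of $\eta$: a smaller $\eta$ gives a better power of $T$ but slower decay in $n$.

**Lemma 5 (The lens).** *$L$ is a closed Jordan region with $\mathbb C_\beta\subseteq L\subseteq\{|z|\le1\}$, and $\partial L$ has length at most $4\pi$. Moreover,*

$$\rho\ge1/4,\qquad\log(1/\rho)\gtrsim\eta\delta^2/\beta .$$

*If $q$ has degree less than $T$ and coefficients of norm at most one, then*

$$\exp\int\log^+\|q(z)\|\,d\omega\lesssim(\beta/\eta)\,T^{(\beta+\eta)/2\pi}.$$

**Lemma 6 (An adapted filter).** *There is an absolute constant $C_0\ge1$ with the following property. Let $q$ be a vector polynomial, let $n\ge0$, and let $M\ge C_0\exp\int\log^+\|q(z)\|\,d\omega$. Then some function $g$ analytic in $\Omega$ satisfies*

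$$g(\infty)=1,\qquad|g|\le M,\qquad\big\|[g\,(\rho\Phi)^nq]\big\|_\beta\le3M\rho^n .$$

**Lemma 7 (Few rounds are novel).** *Let $n\ge1$ and $w_t=\mathcal T_nv_t$, where $\|v_t\|_2\le1$. Start from $V=\rho^{2n}I$. Call $t$ novel if $w_t^*V^{-1}w_t>3\rho^{-n}$, and in that case add $w_tw_t^*$ to $V$. Then at most $2mn$ rounds are novel. Every other round satisfies*

$$w_t=b+\sum_s\alpha_sw_s,\qquad\|b\|_\beta\le\sqrt{3n}\,\rho^{n/2},\qquad\sum_s|\alpha_s|\le\sqrt{6mn}\,\rho^{-n/2},$$

*where $s$ ranges over the earlier novel rounds and $\alpha_s=w_s^*V^{-1}w_t$.*

## 4 Discussion

The horizon enters this problem only through the possibility that the outputs grow. For a fixed sector and $m\ge2$, the optimal error is a power of $T$ when growth is unrestricted. It is logarithmic when growth can occur only after time $T$, and constant when growth never occurs.

Like the theorems of [1, 2], ours concern noiseless observations, exact arithmetic and diagonalizable systems. We do not determine the logarithmic factors in Theorem 1, or the exact dependence on $\delta$ of the coefficient of $\log T$ in Theorem 2(a).

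## A Proof of Theorem 1

### A.1 Preliminaries

The appendices use the following classical facts [10, 11, 12]. Hardy spaces on $\Omega$ are defined by transplanting to the unit disk through $1/\Phi$.

- **(F1)** Let $E$ be a continuum with equilibrium measure $\omega_E$; for $E=L$ this measure is $\omega$. Then $\int\log|z-\lambda|\,d\omega_E\ge\log\operatorname{cap}E$ for all $\lambda$, with equality for $\lambda\in E$. Capacity is monotone, $\operatorname{cap}[0,1]=1/4$, and the arc $J=\{e^{i\theta}:|\theta|\le\beta\}$ has capacity $\cos(\delta/2)$.
- **(F2)** For $r>1$, the curve $\{|\Phi|=r\}$ has length at most $r$ times the length of $\partial L$. Its distance from $L$ is at least $\rho(r-1)^2/r$. The latter is Koebe's growth bound applied to $\rho/(\Phi^{-1}(1/w)-\lambda)$ for $\lambda\in L$.
- **(F3)** Every bounded weight on $\partial L$ with $\omega$-integrable logarithm is the boundary modulus of an outer function. This function obeys the same bound, and its value at infinity is the geometric mean of the weight. Univalent functions lie in $H^p$ for $p<1/2$. An $H^p$ function with boundary modulus at most $M$ is bounded by $M$ (Smirnov).

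We also use two elementary properties of the polynomial part. If $g$ is analytic at infinity, then $[g[f]]=[gf]$. If $g$ is analytic on $\{|z|>1\}\cup\{\infty\}$, Parseval's identity gives

$$\|[gv]\|_2\le\|v\|_2\sup_{|z|>1}|g(z)|\qquad(v\in\mathcal P_n). \tag{6}$$

### A.2 General form

**Theorem 8.** *Fix $0<\eta\le\min(\beta,\pi/2)$. For every $n\ge0$, all but at most $2mn$ rounds $t\le T$ satisfy*

$$e_t\lesssim(\beta/\eta)\,T^{(\beta+\eta)/2\pi}\sqrt m\,(n+1)\,\rho^{n/2}.$$

*Proof.* By Lemma 5, a single $M\lesssim(\beta/\eta)T^{(\beta+\eta)/2\pi}$ meets the hypothesis of Lemma 6 for every $q_s$ with $s\le T$. Let $g_t$ be the function that Lemma 6 gives for $q_{t-n}$ and $n$. If $n=0$, then (2) gives $e_t\le\|[g_tq_t]\|_\beta\le3M$ in every round.

Let $n\ge1$. Define

$$r_t=[g_tG^nq_t],\qquad v_t=\frac{[g_th_t]}{M\sqrt n},\qquad\varepsilon_t=[g_t(\rho\Phi)^nq_{t-n}].$$

By (4), $r_t=M\sqrt n\,\mathcal T_nv_t+\varepsilon_t$. By (6), $\|v_t\|_2\le1$. By Lemma 6, $\|\varepsilon_t\|_\beta\le3M\rho^n$.

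Apply Lemma 7 to the $v_t$. In every round that is not novel,

$$r_t-\sum_s\alpha_sr_s=M\sqrt n\,b+\varepsilon_t-\sum_s\alpha_s\varepsilon_s .$$

By (2), the left side equals $q_t$ plus a linear combination of $q_1,\dots,q_{t-1}$. It is therefore feasible in the definition of $e_t$, and

$$e_t\le\sqrt3\,Mn\rho^{n/2}+3M\rho^n\big(1+\sqrt{6mn}\,\rho^{-n/2}\big)\lesssim M\sqrt m\,n\rho^{n/2}.\qquad\blacksquare$$

*Proof of Theorem 1.* By (1), $\|\hat y_t-y_t\|\le2\Gamma e_t$. By Lemma 5,

$$\sum_{n\ge0}(n+1)\rho^{n/2}=(1-\sqrt\rho)^{-2}\lesssim(\beta/\eta)^2\delta^{-4}.$$

Theorem 8 and (5), with $N\to\infty$, now give

$$\mathrm{Err}_T\lesssim\Gamma m^{3/2}\delta^{-4}(\beta/\eta)^3\,T^{(\beta+\eta)/2\pi}.$$

Take $\eta=\min(\beta,1/\log T)$. Then $\beta/\eta\le1+\beta\log T$ and $T^\eta\le e$. $\blacksquare$

## B Proof of Theorem 2

In this section $\eta=\min(\beta,\pi/2)\ge\beta/2$, so Lemma 5 gives $\log(1/\rho)\gtrsim\delta^2$.

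**Lemma 9 (The visible state is bounded).** *Suppose $\|u_t\|\le1$ and $\|y_t\|\le Y$ for all $t\ge1$. Let $R_s(z)=C(zI-A)^{-1}x_s$. If $z$ is at distance $d>0$ from $\mathbb C_\beta$, then for every $s$,*

$$\|R_s(z)\|\lesssim Y/d+\Gamma/d^2 .$$

*Proof.* Let $\zeta$ lie in the disk $\Delta$ of radius $\varrho=d/2$ around $z$. The identity $(\zeta I-A)^{-1}A=\zeta(\zeta I-A)^{-1}-I$ gives

$$R_s(\zeta)=\zeta R_{s-1}(\zeta)+f_s,\qquad f_s=C(\zeta I-A)^{-1}Bu_s-y_{s-1},$$

and $\|f_s\|\le Y+2\Gamma/d$.

If $|\zeta|<1$, iterating from $R_0=0$ gives $R_s=\sum_{j=0}^{s-1}\zeta^jf_{s-j}$. If $|\zeta|>1$, iterating in the other direction gives $R_s=-\sum_{j\ge1}\zeta^{-j}f_{s+j}$. Here the remainder $\zeta^{-k}R_{s+k}$ tends to zero because $\|x_t\|$ grows at most linearly. In both cases,

$$\|R_s(\zeta)\|\le\frac{Y+2\Gamma/d}{\big|1-|\zeta|\big|}.$$

Each circle centered at $0$ meets $\Delta$ in length at most $2\pi\varrho$. Also, $|1-x|^{-1/2}$ has integral at most $4\sqrt\varrho$ over any interval of length $2\varrho$. So the average of $|1-|\zeta||^{-1/2}$ over $\Delta$ is at most $8/\sqrt\varrho$.

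Since $R_s$ is analytic on $\Delta$, the function $\|R_s\|^{1/2}$ is subharmonic there. Its value at $z$ is at most its average, so $\|R_s(z)\|\le64(Y+2\Gamma/d)/\varrho$. $\blacksquare$

**Lemma 10 (The residual).** *We have $\max_{\mathbb C_\beta}|p_n|\lesssim\delta^{-4}\rho^{3n/4}$. Moreover, there is a number $E\ge\Gamma$ such that*

$$\|Cp_n(A)x_s\|\le E\rho^{3n/4}\qquad(n\ge0,\ s\le T),$$

*with $E\lesssim\delta^{-4}\Gamma T$ in case (a) of Theorem 2 and $E\lesssim\delta^{-8}(Y+\Gamma)$ in case (b).*

*Proof.* Let $\gamma$ be the curve $|\Phi|=\rho^{-1/4}$. By (F2), it has length $\lesssim1$ and distance $\gtrsim\delta^4$ from $L$.

Let $R$ be rational, with poles in $L$ and $R(\infty)=0$. Then $(p_n-(\rho\Phi)^n)R$ is analytic in $\Omega$ and is $O(z^{-2})$ at infinity. Hence

$$\Big\|\oint_\gamma p_nR\,dz\Big\|=\Big\|\oint_\gamma(\rho\Phi)^nR\,dz\Big\|\lesssim\rho^{3n/4}\max_\gamma\|R\| .$$

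The choice $R=1/(z-\lambda)$ proves the first claim. Case (a) follows from (1), because $Cp_n(A)x_s=\mathcal S(p_nq_s)$ and $\|q_s\|_\beta\le T$. For case (b), take $R=R_s$. The integral then equals $2\pi i\,Cp_n(A)x_s$, and Lemma 9 bounds $R_s$ on $\gamma$. $\blacksquare$

*Proof of Theorem 2.* Since $G^n=z^{-n}p_n+O(z^{-n-1})$, the feature vector is $w_t^n=\mathcal T_nh_t/\sqrt n$. So Lemma 7 applies at every degree. By (2) and (4),

$$\sum_{i=0}^nc_{n,i}q_{t-i}=[z^{-n}p_nq_t]=\sqrt n\,w_t^n+p_nq_{t-n}.$$

Applying $\mathcal S$ gives $\tilde y_t^{\,n}=\sqrt n\,\mathcal S(w_t^n)+\varepsilon_t$, where $\varepsilon_t=Cp_n(A)x_{t-n}$.

Suppose round $t$ uses degree $n$. Projection cannot increase the error, so Lemmas 7 and 10 give

$$\|y_t-\hat y_t\|\le\Big\|\tilde y_t^{\,n}-\sum_s\alpha_s\tilde y_s^{\,n}\Big\|=\Big\|\sqrt n\,\mathcal S(b)+\varepsilon_t-\sum_s\alpha_s\varepsilon_s\Big\|\lesssim E\sqrt m\,n\rho^{n/4}.$$

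Since $n\rho^{n/8}\lesssim\delta^{-2}$, this error is at most $YH\rho^{n/8}$ for some $H$ with $2\le H\lesssim1+E\sqrt m\,\delta^{-2}/Y$. We have $\log H\lesssim\log(T\Lambda)$ in case (a) and $\log H\lesssim\log\Lambda$ in case (b).

A round that is not novel at degree $n$ uses degree at least $n$, and every error is at most $2Y$. So for $0\le n\le N$, all but $2mn$ rounds have error at most $\epsilon_n=Y\min(2,H\rho^{n/8})$. By (5),

$$\mathrm{Err}_T\le2mY\sum_{n\ge0}\min(2,H\rho^{n/8})+TYH\rho^{N/8}.$$

The sum is $\lesssim\delta^{-2}\log H$. The last term is at most $Y$ by the choice of $N$. $\blacksquare$

*Proof of Proposition 4.* Let $t_0$ be the first round with a nonzero input. Earlier rounds have zero error. The scalar polynomial $q_{t_0+j}$ has degree exactly $j$ and leading coefficient $u_{t_0}$. So in round $t_0+n$, the earlier polynomials span all polynomials of degree less than $n$, and $u_{t_0}p_n$ is feasible.

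By Lemma 10, the error in that round is $\lesssim\Gamma\delta^{-4}\rho^{3n/4}$. After projection it is also at most $2Y$. Summing over $n$ proves both claims. $\blacksquare$

## C Proof of Theorem 3

### C.1 A system that stays silent

If $\beta\log T$ is bounded by a constant, part (a) follows from the two systems with $A=0$ and $y_1=\pm1$. For (a) and (b) we may therefore assume that $\beta\log T$, and hence $T$, exceeds a large absolute constant. We use two input coordinates and set the others to zero.

The following notation is local to C.1 and C.2:

$$\eta=\frac1{\log T},\qquad\beta'=\beta-\eta,\qquad K=\sqrt{\frac T{216\log^3T}},$$

$$Q=K^{\beta'/\pi},\qquad N=\lceil8K^2\log T\rceil,\qquad s=1+\frac\eta{2N}.$$

Then $Q\gtrsim(T/\log^3T)^{\beta/2\pi}$ and $\log Q\gtrsim\beta\log T$. Also $N\le T/(24\log^2T)$, so $12(\log T)/T\le s-1\le1$ and $s^{-T/2}\le T^{-3}$.

**Lemma 11 (The input).** *There are points $z_n=se^{i\theta_n}$ with $|\theta_n|\le\beta'$, and a rational function*

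$$U(z)=\frac Q2+\sum_{n=1}^N\frac{\alpha_n}{1-z/z_n},$$

*whose Taylor coefficients $a_j$ at $0$ satisfy $|a_j|\le1$ and $\sum_{j\ge T/2}|a_j|\le1$. Moreover, $|U(z)|\ge\sqrt Q/4$ for $|z|\ge8$.*

*Proof.* Let $\xi$ be the map in (3) with $\beta'$ in place of $\beta$. It sends the unit disk to the upper half-plane, the arc $J'=\{e^{i\theta}:|\theta|\le\beta'\}$ to $[-\infty,0]$, and $\infty$ to $e^{-i\beta'}$. Put

$$f=\exp(i\tau\operatorname{Log}\xi),\qquad\tau=(\log K)/\pi .$$

This function is analytic off $J'$, and $|f|=e^{-\tau\arg\xi}\le K$. It satisfies $|f|\le1$ in the unit disk and $f(\infty)=Q$. On $|z|>1$, the function $-\arg\xi$ is positive and harmonic, with value $\beta'$ at infinity. Harnack's inequality therefore gives $|f|\ge\sqrt Q$ for $|z|\ge3$.

The jump of $f$ across $J'$ has modulus $K-K^{-1}$. Collapsing the contour in Cauchy's formula onto $J'$ gives

$$f(z)=Q+\mathbb E_\theta\frac{X(\theta)}{1-ze^{-i\theta}},$$

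where $\theta$ is uniform on $[-\beta',\beta']$ and $|X|\le K$.

Let $\mu_j=\mathbb E\,X(\theta)e^{-ij\theta}$, and let $\hat\mu_j$ be the corresponding average over $N$ independent samples $\theta_n$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\Pr(|\hat\mu_j-\mu_j|>1)\le4e^{-N/(4K^2)}\le4T^{-2}.$$

So we can fix a sample with $|\hat\mu_j-\mu_j|\le1$ for all $|j|\le T$. Set $\alpha_n=X(\theta_n)/(2N)$.

Now $2a_0=Q+\hat\mu_0$, and $2a_j=s^{-j}\hat\mu_j$ for $j\ge1$. The Taylor coefficients $Q+\mu_0,\mu_1,\mu_2,\dots$ of $f$ have modulus at most one. Hence $|a_j|\le1$ for $j\le T$. The remaining coefficients are covered by

$$\sum_{j\ge T/2}|a_j|\le\frac{Ks^{-T/2}}{s-1}\le1 .$$

Finally, for $|z|\ge8$,

$$|2U(z)-f(z/s)|\le\sum_{j\ge1}|\hat\mu_{-j}-\mu_{-j}|\,4^{-j}\le\tfrac13+K4^{-T}\le1 .$$

Thus $|U(z)|\ge(\sqrt Q-1)/2\ge\sqrt Q/4$. $\blacksquare$

**Lemma 12 (The transfer function).** *There is a function $F_0(z)=1+\sum_{l=1}^N\gamma_l/(z-\lambda_l)$, with distinct $\lambda_l\in J$ and $\sum_l|\gamma_l|\le3$, that vanishes at every $z_n$.*

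*Proof.* Let $b$ be the Blaschke product with zeros $e^{i\theta_n}/s$. Its poles are the $z_n$. On the unit circle,

$$|b'(e^{i\theta})|=\sum_n\frac{1-s^{-2}}{|e^{i\theta}-e^{i\theta_n}/s|^2}\le\sum_n\frac{\pi^2(s-1)}{2\varphi_n^2},$$

where $\varphi_n$ is the angular distance from $\theta$ to $\theta_n$. Outside $J$ we have $\varphi_n\ge\eta$. So the image of the complementary arc has length at most $\pi^2N(s-1)/\eta=\pi^2/2<2\pi$.

Choose a unimodular $\alpha$ outside this image. The equation $b=\alpha$ has $N$ simple roots $\lambda_l$ on the unit circle, and they all lie in $J$. Put

$$F_0=\frac{\alpha-b(\infty)}{\alpha-b}.$$

This function vanishes at the $z_n$ and equals one at infinity. Since $b(\infty)=1/\overline{b(0)}$, its residues satisfy

$$|\gamma_l|=\frac{|\alpha-b(0)|}{|b(0)|\,|b'(\lambda_l)|}.$$

Comparing residues shows that $\frac{\alpha+b}{\alpha-b}$ and $\sum_l\frac1{|b'(\lambda_l)|}\frac{\lambda_l+z}{\lambda_l-z}$ differ by a constant. The constant is imaginary, because both functions are imaginary on the circle. Taking real parts at $0$ gives

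$$\sum_l\frac1{|b'(\lambda_l)|}=\frac{1-|b(0)|^2}{|\alpha-b(0)|^2}.$$

Since $|\alpha-b(0)|\ge1-|b(0)|$, we conclude that $\sum_l|\gamma_l|\le1+1/|b(0)|=1+s^N\le3$. $\blacksquare$

**Lemma 13 (The trajectory).** *Fix an integer $T_0\ge T/2+1$. There is one input sequence with the following property. For every $W=\sum_jw_j/(z-r_j)$ with distinct $r_j\in[0,1/2]$, some diagonal system with spectrum in $\mathbb C_\beta$ and $\Gamma\le19\sum_j|w_j|$ has*

$$y_t=0\quad(t<T_0),\qquad\sum_{j\ge0}y_{T_0+j}z^{-j-1}=F_0WU\quad\text{near }\infty .$$

*Proof.* Take $u_1=(0,1)$, then $u_t=(a_{T_0-t},0)$ for $2\le t\le T_0$, and $u_t=0$ afterwards.

Write $F=F_0W=\sum_l\phi_l/(z-\lambda_l)$, where the $\lambda_l$ now list all poles of $F$. We have $|W|\le2\sum|w_j|$ on the unit circle and $|F_0|\le7$ on $[0,1/2]$. So $\sum|\phi_l|\le13\sum|w_j|$.

Let $U_k(z)=\sum_{j\ge0}a_{k+j}z^j$. Define $A=\operatorname{diag}(\lambda_l)$, and let the rows of $B$ and the entries of $C$ be

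$$B_l=\sqrt{|\phi_l|}\,\big(1,\ U_{T_0-1}(\lambda_l)\big),\qquad C_l=\phi_l/\sqrt{|\phi_l|}.$$

Lemma 11 gives $|U_{T_0-1}(\lambda_l)|\le1$. Hence $\Gamma\le\sqrt2\sum|\phi_l|\le19\sum|w_j|$.

Since $U_k=a_k+zU_{k+1}$, induction gives $(x_t)_l=\sqrt{|\phi_l|}\,U_{T_0-t}(\lambda_l)$ for $1\le t\le T_0$. For $k\ge1$ we have $U_k=\sum_n\alpha_nz_n^{-k}/(1-z/z_n)$. So for $1\le k<T_0$,

$$y_{T_0-k}=\sum_l\phi_lU_k(\lambda_l)=\sum_n\alpha_nz_n^{1-k}F(z_n)=0 .$$

For $j\ge0$ we have $y_{T_0+j}=\sum_l\phi_lU(\lambda_l)\lambda_l^j$, with generating function $\sum_l\phi_lU(\lambda_l)/(z-\lambda_l)$. This is the partial fraction expansion of $FU$, because the zeros of $F$ cancel the simple poles of $U$. $\blacksquare$

### C.2 Parts (a) and (b)

*Proof of (a).* Apply Lemma 13 with $T_0=T$ and $W=\pm1/(19z)$. Both systems have $\Gamma\le1$, receive the same inputs, and output zero before time $T$. Their final outputs are $\pm Q/38$. On one of them the expected error is at least $Q/38$. $\blacksquare$

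*Proof of (b).* Let $k=\lfloor(\log Q)/20\rfloor$ and $T_0=T-k+1$. Given signs $\sigma_0,\dots,\sigma_{k-1}$, expand

$$\frac{\sum_{j<k}\sigma_jz^{-j-1}}{F_0(z)U(z)}=\sum_{j\ge0}\psi_jz^{-j-1}.$$

For $|z|\ge8$ we have $|F_0|\ge1/2$ and $|U|\ge\sqrt Q/4$. Cauchy's estimate gives $|\psi_j|\le2\cdot8^k/\sqrt Q$ for $j<k$.

Put $r_n=n/(2k)$ for $0\le n<k$, and solve $\sum_nw_nr_n^j=\psi_j$ for $0\le j<k$. The solution is $w_n=\sum_j\ell_{n,j}\psi_j$, where $\ell_{n,j}$ are the coefficients of the $n$-th Lagrange polynomial for these nodes. They satisfy

$$\sum_{n,j}|\ell_{n,j}|\le\sum_n\frac{(3/2)^{k-1}(2k)^{k-1}}{n!\,(k-1-n)!}=\frac{(6k)^{k-1}}{(k-1)!}\le(6e)^k .$$

Hence $\sum|w_n|\le2(48e)^k/\sqrt Q\le2Q^{-1/4}\le1/19$.

For $W=\sum_nw_n/(z-r_n)$ we have $F_0WU=\sum_{j<k}\sigma_jz^{-j-1}+O(z^{-k-1})$. So Lemma 13 gives a system with $\Gamma\le1$ whose first $T$ outputs are $0,\dots,0,\sigma_0,\dots,\sigma_{k-1}$.

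The inputs do not depend on the signs. If the signs are independent and uniform, each of the last $k\gtrsim\beta\log T$ rounds has expected absolute error and expected squared error at least one. $\blacksquare$

### C.3 Part (c)

Let $k=\lfloor\delta^{-2}\rfloor$. By Carathéodory's theorem, some probability measure $\nu$ on $J$ with at most $2k$ atoms has the same integrals of $z^j$, $|j|<k$, as the equilibrium measure $\omega_J$. By Jensen's inequality and (F1), every monic $p$ of degree $j<k$ satisfies

$$\int|p|^2d\nu=\int|p|^2d\omega_J\ge\cos^{2j}(\delta/2)\ge(7/8)^2. \tag{7}$$

Let $\nu$ have mass $\nu_l$ at $e^{i\theta_l}$, and let $g_l,g_l'$ be independent standard real Gaussians. Define

$$h_j=e^{-j/k}\sum_l\sqrt{\nu_l}\,\big(g_l\cos j\theta_l+g_l'\sin j\theta_l\big).$$

This is the impulse response of a real system. Its transition matrix has $2\times2$ blocks equal to $e^{-1/k}$ times the rotation by $\theta_l$. The corresponding blocks of $B$ and $C$ are $(\sqrt{\nu_l},0)^\top$ and $(g_l,g_l')$.

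The variance of $h_j$ is $e^{-2j/k}$. Its conditional variance given $h_0,\dots,h_{j-1}$ is $e^{-2j/k}\min_p\int|p|^2d\nu$, where $p$ ranges over real monic polynomials of degree $j$. By (7), this is at least $1/10$ for $j<k$.

Take $m$ independent copies of the system, one for each input coordinate, and add their outputs. Give coordinate $n$ a single unit impulse at time $1+(n-1)k$. Put $D=mk\le T$. The outputs form a centered Gaussian sequence with

$$\operatorname{Var}y_t\le2e^{-2(t-D)_+/k}\quad(t\ge1),\qquad\operatorname{Var}(y_t\mid y_{1:t-1})\ge1/10\quad(t\le D).$$

The second bound holds because conditioning also on the copies started earlier can only reduce a Gaussian variance.

Let $\mathcal E$ be the event that all the Gaussian weights and all outputs $y_t$, $t\ge1$, lie in $[-1,1]$. On $\mathcal E$ we have $\Gamma\le\sqrt m\sqrt{4mk}\le2m/\delta$.

Šidák's inequality [13] states that centered, jointly Gaussian variables satisfy $\Pr(\text{all }|X_n|\le1)\ge\prod_n\Pr(|X_n|\le1)$. It extends to countable families by taking limits. A centered Gaussian of variance $v\le2$ lies in $[-1,1]$ with probability at least $\max(1-v,1/2)\ge e^{-2v}$. The variances involved in $\mathcal E$ sum to at most $4D+2D+k\le7D$. Hence $\Pr(\mathcal E)\ge e^{-14D}$.

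Fix a deterministic algorithm, whose predictions we may take to be real. Each error $y_t-\hat y_t$ with $t\le D$ has conditional density at most $2$, so the vector of these errors has density at most $2^D$. The $\ell_1$ ball of radius $\epsilon D$ in $\mathbb R^D$ has volume at most $(2e\epsilon)^D$. For $\epsilon=e^{-15}/8$ we get

$$\Pr(\mathrm{Err}_D\le\epsilon D\mid\mathcal E)\le(4e^{15}\epsilon)^D\le1/2 .$$

When $\mathrm{Err}_D>\epsilon D$, Cauchy–Schwarz shows that the cumulative squared error exceeds $\epsilon^2D$. Both errors thus have conditional expectation $\gtrsim D\ge m\delta^{-2}/2$. Averaging over the algorithm's random seed and then fixing a system in $\mathcal E$ completes the proof. $\blacksquare$

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 5

**Geometry.** Let $\sigma(z)=(z-e^{i\beta})(z-e^{-i\beta})$. Direct multiplication gives

$$\xi(z)\,|z-e^{-i\beta}|^2=e^{-i\beta}|z|^2-2\operatorname{Re}z+e^{i\beta}. \tag{8}$$

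The left side has modulus $|\sigma(z)|$. Taking imaginary parts yields

$$|\sigma(z)|\sin\arg\xi(z)=(1-|z|^2)\sin\beta. \tag{9}$$

So $\xi$ maps the unit disk onto the upper half-plane. Since $\xi(1)=-1$, it maps $J$ onto $[-\infty,0]$. Thus $L$ is bounded by $J$ and by a circular arc or segment $I$ inside the disk. Each has length at most $2\pi$.

At $z=re^{\pm i\beta}$ with $0\le r<1$, the right side of (8) is $(1-r)\big((1-r)\cos\beta+i(1+r)\sin\beta\big)$. Its argument lies between $\beta$ and $\pi/2$, so it is at least $\eta$. Hence $L$ contains $\partial\mathbb C_\beta$, and therefore $\mathbb C_\beta$. In particular, $\rho\ge1/4$ by (F1).

**Capacity.** Put $a=\pi/(\pi+\eta)$. The function $v=\exp(a(\operatorname{Log}\xi+i\pi))$ maps $\Omega$ onto the upper half-plane, $J$ onto the positive axis, and $\infty$ to $e^{ia\delta}$. So, up to a unimodular factor,

$$\Phi=\frac{v-e^{-ia\delta}}{v-e^{ia\delta}},\qquad\text{and}\qquad\omega(J)=1-\frac{a\delta}\pi=\frac{\beta+\eta}{\pi+\eta}.$$

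We have $\xi'/\xi=2i\sin\delta/\sigma$, so $|v-e^{ia\delta}|\sim2a\sin\delta/|z|$ at infinity. This gives $\rho=a\sin\delta/\sin(a\delta)$.

Expand both sines by Euler's product. Every factor of $1/\rho$ is at least one, and keeping only the first gives

$$\frac1\rho\ge\frac{\pi^2-a^2\delta^2}{\pi^2-\delta^2}=1+\frac{(1-a^2)\delta^2}{\beta(\pi+\delta)}\ge1+\frac{\eta\delta^2}{3\pi^2\beta}.$$

The last fraction is at most $1/3$, so $\log(1/\rho)\gtrsim\eta\delta^2/\beta$.

**Geometric mean.** Let $f(z)=|\sigma(z)|\max(1,\|q(z)\|)$. On $I$ we have $\max(1,\|q(z)\|)\le2/(1-|z|^2)$. By (9),

$$f\le2\sin\beta/\sin\eta\le\pi\beta/\eta\qquad\text{on }I .$$

On $J$ we have $v>0$, so $|v-e^{ia\delta}|^2\ge4v\sin^2(a\delta/2)$. Therefore

$$|\sigma\Phi'|=\frac{4av\sin\delta\,\sin(a\delta)}{|v-e^{ia\delta}|^2}\le2a\sin\delta\,\cot(a\delta/2)\le4 .$$

Together with $|\sigma|\le4$ and Parseval's identity, this gives

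$$\int_Jf^2d\omega\le\frac{16}{2\pi}\int_0^{2\pi}\big(1+\|q(e^{i\theta})\|^2\big)\,d\theta\le32T .$$

By Jensen's inequality on $J$,

$$\int\log f\,d\omega\le\log\frac{\pi\beta}\eta+\frac{\omega(J)}2\log\frac{32T}{\omega(J)}\le\log\frac\beta\eta+\frac{\beta+\eta}{2\pi}\log T+O(1).$$

To finish, subtract $\int\log|\sigma|\,d\omega$, which by (F1) equals $2\log\rho\ge-\log16$. $\blacksquare$

### D.2 Proof of Lemma 6

We first prove a Kolmogorov-type bound.

**Lemma 14.** *Let $F(z)=\sum_ja_j/(z-\lambda_j)$ be a finite sum with $\lambda_j\in\partial\mathbb C_\beta$, $a_j\in\mathbb C^m$ and $\sum_j\|a_j\|\le1$. Then $\int\log^+\|F\|\,d\omega\le\log C_0$ for an absolute constant $C_0$.*

*Proof.* The boundary of the sector consists of two segments and an arc. The $\log^+$ of a sum of three terms is at most $\log3$ plus the sum of their $\log^+$ values. So we may assume that all poles lie on one piece, with endpoints $\zeta_1,\zeta_2$.

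Off this piece, let $\psi(z)=\sqrt{(z-\zeta_1)(z-\zeta_2)}$ with $\psi\sim z$ at infinity. Put $H_\lambda=\psi/(z-\lambda)$, so that $H_\lambda(\infty)=1$. Let $\chi$ be a constant multiple of $(z-\zeta_1)/(z-\zeta_2)$ that maps the piece onto $[-\infty,0]$.

For $\lambda\ne\zeta_2$ on the piece, $H_\lambda$ is a constant multiple of

$$\frac{\sqrt\chi}{\chi-\chi(\lambda)}=\Big(\sqrt\chi+\frac{|\chi(\lambda)|}{\sqrt\chi}\Big)^{-1}.$$

For $\lambda=\zeta_2$, it is a constant multiple of $\sqrt\chi$. In both cases, $H_\lambda$ is a unimodular constant times a function with positive real part on $\Omega$.

It follows that any scalar combination can be written as $\sum_j\alpha_jH_{\lambda_j}=f_1-f_2+if_3-if_4$. Here each $f_l$ is zero or has positive real part, and $|f_l(\infty)|\le\sum|\alpha_j|$. For such a function, $|f_l|^{1/2}\le\sqrt2\operatorname{Re}f_l^{1/2}$. The mean value property and Fatou's lemma then give

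$$\int\Big|\sum_j\alpha_jH_{\lambda_j}\Big|^{1/2}d\omega\le4\sqrt2\Big(\sum_j|\alpha_j|\Big)^{1/2}.$$

Let $\alpha_j$ be the inner product of $a_j$ with one standard complex Gaussian vector, and take expectations. The left side becomes a positive absolute constant times $\int\|\psi F\|^{1/2}d\omega$. The right side is at most $4\sqrt2$ by Jensen's inequality.

Finally, $|\psi|\le2$ on $\partial L$, so

$$\log^+\|F\|\le2\|\psi F\|^{1/2}+\log(2/|\psi|).$$

By (F1), the last term integrates to $\log(2/\rho)\le\log8$. $\blacksquare$

*Proof of Lemma 6.* We may assume $q\ne0$. Let $\mathcal G$ be the set of functions analytic in $\Omega$ with $g(\infty)=1$ and $|g|\le M$. The polynomials $[g(\rho\Phi)^nq]$ with $g\in\mathcal G$ form a nonempty convex set. It lies in the finite-dimensional space of vector polynomials of degree at most $\ell=n+\deg q$.

Suppose this set misses the ball $\|\cdot\|_\beta\le3M\rho^n$. By separation, some linear functional $\mu$ of dual norm one satisfies

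$$\operatorname{Re}\mu\big([g(\rho\Phi)^nq]\big)\ge3M\rho^n\qquad\text{for all }g\in\mathcal G. \tag{10}$$

By the maximum principle, $\|p\|_\beta$ is the maximum of $\operatorname{Re}a^\top p(\lambda)$ over $\lambda\in\partial\mathbb C_\beta$ and $\|a\|\le1$. So the dual unit ball is the convex hull of this compact family of functionals. Thus $\mu(p)=\sum_ja_j^\top p(\lambda_j)$, with $a_j$ and $\lambda_j$ as in Lemma 14. Let $F$ be the corresponding rational function, and put

$$W=\max(1,\|F\|)\max(1,\|q\|),\qquad M'=\exp\int\log W\,d\omega\le M .$$

Let $g$ be the outer function with boundary modulus $M'/W$. By (F3), $g\in\mathcal G$.

Set $f=g\,\Phi^nF^\top q$. Both $F$ and the non-polynomial part of $g(\rho\Phi)^nq$ are $O(1/z)$ at infinity. So for every $r>1$,

$$\mu\big([g(\rho\Phi)^nq]\big)=\frac{\rho^n}{2\pi i}\oint_{|\Phi|=r}f\,dz .$$

The function $f\Phi^{-\ell}$ is a finite sum of bounded analytic functions times the univalent functions $1/(z-\lambda_j)$. It therefore lies in $H^p(\Omega)$ for $p<1/2$. Its boundary modulus is at most $M$, so (F3) gives $|f|\le M|\Phi|^\ell$ throughout $\Omega$.

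By (F2) and Lemma 5, the contour has length at most $4\pi r$. The displayed quantity thus has modulus at most $2M\rho^nr^{\ell+1}$. Letting $r\downarrow1$ contradicts (10). $\blacksquare$

### D.3 Proof of Lemma 7

Since $G(\infty)=1$, the map $\mathcal T_n$ is triangular with unit diagonal, and $\det\mathcal T_n=1$. Its inverse is $v\mapsto[G^{-n}v]$. On $|z|>1$ we have $|\Phi|>1$, so the maximum principle gives $|z/\Phi|\le1$ there. By (6), $\|\mathcal T_n^{-1}\|\le\rho^{-n}$. Equivalently, $\rho^{2n}I\preceq\mathcal T_n\mathcal T_n^*$.

Put $D=mn$. After $k$ novel rounds,

$$V\preceq\mathcal T_n\Big(I+\sum_sv_sv_s^*\Big)\mathcal T_n^*,\qquad\text{so}\qquad\det V\le(1+k/D)^D\le3^k .$$

On the other hand, each novel round multiplies $\det V$ by $1+w_t^*V^{-1}w_t>3\rho^{-n}$. So $\det V\ge\rho^{2nD}\,3^k\rho^{-nk}$. Comparing the two bounds gives $k\le2D$.

In any other round, put $b=\rho^{2n}V^{-1}w_t$. Then $w_t=VV^{-1}w_t=b+\sum_s\alpha_sw_s$, and

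$$\rho^{-2n}\|b\|_2^2+\sum_s|\alpha_s|^2=w_t^*V^{-1}w_t\le3\rho^{-n}.$$

By Cauchy–Schwarz, $\|b\|_\beta\le\sqrt n\,\|b\|_2$ and $\sum_s|\alpha_s|\le\big(2D\sum_s|\alpha_s|^2\big)^{1/2}$. The two stated bounds follow. $\blacksquare$
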